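# Minimax Detection of Simultaneous Break-Points in Heavy-Tailed High-Dimensional Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$ time series of length $n$ with smooth trends and vector moving average noise, as in the model of Chen, Wang and Wu. The innovations have $q\ge4$ moments and the coefficients decay polynomially. At least $s$ series, with $s$ fixed, jump at one unknown date in the middle half of the sample. We find the smallest detectable jump up to constant factors, whenever it is below a constant. It is the larger of the Gaussian rate and an explicit power of $n$ and $p$. When the second term dominates, two effects appear that are absent under Gaussian noise. For independent series, each additional series that jumps improves the exponent. Moreover, independent series driven by one innovation sequence each are polynomially easier than independent series driven by two. For a bounded number of jumping series, the same threshold governs estimation of the date. The optimal procedures use the constants of the model class, and the least favorable noise laws depend on $n$ and $p$.

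*Keywords and phrases:* high-dimensional time series, change-points, minimax lower bound, heavy tails, linear process.

## 1. Introduction

An unusually large shock with a lasting effect can be mistaken for a change in level. This difficulty is well known for a single series ([15], [2]). In a large panel, some series will receive such shocks by chance. We determine how much this limits the detection of breaks.

We work in the model of Chen, Wang and Wu [3], with at most one break:
$$Y_t=f(t/n)+\gamma\mathbf 1_{t\ge\tau}+\epsilon_t,\qquad \epsilon_t=\sum_{l\ge0}A_l\eta_{t-l},\qquad t=1,\dots,n. \tag{1.1}$$
Here $Y_t\in\mathbb R^p$ and $A_l\in\mathbb R^{p\times\tilde p}$, with $p\le\tilde p\le2p$. Each unknown trend $f_j$ has $\alpha$ bounded derivatives; [3] takes $\alpha=2$. The entries of the $\eta_t$ are i.i.d. with $q\ge4$ moments. In each row, the coefficients beyond lag $i$ have total size $O(i^{-\beta})$.

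Under these moment conditions, Theorem 1(i) of [3] requires $p=o(n^{2q/5-1})$. In that range their test detects jumps of order $n^{-2/5}$, up to logarithms. They also aggregate series that jump together, and they note that diagonal $A_l$ give the panel model of Bai [1]. We ask how large the dimension can be for any procedure, what simultaneous jumps are worth, and whether the diagonal model is easier.

Minimax theory for high-dimensional breaks has mostly treated piecewise constant means; see [6], [10] and [16] for Gaussian noise. Robust tests are developed in [17] and [9]. The work of Li, Chen, Wang and Yu [9] is closest to ours. It gives nearly matching bounds for independent heavy-tailed entries and an extension to temporal dependence. It also shows that, for independent entries, sub-Gaussian performance is possible when the break is away from the ends of the sample. We show that this can fail in (1.1), even in the middle of the sample. For moving average noise, [8] develops inference by $\ell^2$ aggregation.

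It is known that one innovation can drive the large deviations of a heavy-tailed linear process ([13]), and that polynomial tails survive bounded transformations of the data ([4]). Those results concern particular statistics. We use the same mechanism to bound all tests. To our knowledge, the rates below have not appeared in this literature.

For fixed $s$, dates in $[n/4,3n/4]$ and separation levels $\delta\le1$, we prove the following.

1. The detection threshold is $\delta_G\vee\delta_H$ up to constants. Here $\delta_G$ is the Gaussian rate and $\delta_H$ is the power of $n$ and $p$ in (2.1).
2. With $\alpha=2$ and unrestricted cross-sectional dependence, the Gaussian rate survives up to $p=n^{2q/5-1+4qβ/5}$, times an explicit power of $\log n$, and no further.
3. For independent series, the exponent in $\delta_H$ changes with every value of $s$. Under unrestricted dependence it does not depend on $s$.
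4. For diagonal $A_l$ the exponent changes again. This gain is lost if each series may have a second innovation sequence, although the series remain independent.

The last two statements are our main contribution. For the third, we show that a false break must have a sharp date, however rough the impulse response, so that false breaks in independent series rarely coincide. For the fourth, we show that a series with one innovation sequence cannot hide a few large shocks inside the sample. No invertibility is assumed.

Three ingredients are borrowed. Multiscale constraints on residuals go back to [5]. Counting bad blocks is the median-of-means argument ([12]; see [11] for mixing data). The second moment method for lower bounds is standard ([7]).

Section 2 defines the problem and the procedure, and Section 3 states the assumptions and theorems. All proofs are in the appendices.

## 2. Model and detection

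We write $|\cdot|_2$ and $|\cdot|_\infty$ for the Euclidean and supremum norms, $\|\cdot\|_q$ for the $L^q$ norm, and TV for total variation distance. The $j$th row of $A_l$ is $A_{l,j,\cdot}$, and $\sigma_{j,j}=|\sum_lA_{l,j,\cdot}|_2^2$ is the long-run variance. Intervals of dates consist of integers.

Constants in $\lesssim$ and $\asymp$ may depend on $s$, on the constants in Assumptions 3.1–3.3, and on an error level $\omega$. They do not depend on $n,p,\delta$, or on the constants $c,C$ in the theorems.

### 2.1. Hypotheses and noise classes

Let $\mathcal T=[n/4,3n/4]$. We test
$$\mathcal H_0:\gamma=0\qquad\text{against}\qquad \mathcal H_A(\delta):\ \tau\in\mathcal T,\quad \#\{j:|\gamma_j|\ge\delta\}\ge s .$$
We consider the following classes of coefficients.

- $\mathcal M_k$, for $1\le k\le\infty$: the series can be partitioned into groups of at most $k$, so that no coordinate of $\eta$ enters two groups. The partition is unknown. Thus $\mathcal M_\infty$ is unrestricted, and $\mathcal M_1$ has independent series.
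- $\mathcal D$: $\tilde p=p$ and every $A_l$ is diagonal. Thus $\mathcal D\subset\mathcal M_1$.

For a given class, the minimax risk is
$$\mathcal R(\delta)=\inf_\phi\Big\{\sup_{\mathcal H_0}\mathbb E\phi+\sup_{\mathcal H_A(\delta)}\mathbb E(1-\phi)\Big\}.$$
The infimum is over all tests. The suprema include all trends, coefficients and innovation laws in the class that satisfy Assumptions 3.1–3.3.

### 2.2. The critical break size

Define $r$ and $d$ as follows.

| Class | $r$ | $d$ |
|---|---|---|
| $\mathcal M_k$ | $\lceil s/(k\wedge s)\rceil$ | $q+q(1+\beta)/\alpha+2-2/r$ |
| $\mathcal D$ | $s$ | $q+q/\alpha+2-2/r$ |

Thus $r$ is the number of shocks needed to reach $s$ series. Put
$$\delta_G=\Big(\frac{\log n}n\Big)^{\alpha/(2\alpha+1)},\qquad \delta_H=\big(p\,n^{1/r-q(\beta+1)}\big)^{1/d},\qquad \delta^*=\delta_G\vee\delta_H. \tag{2.1}$$
Let $M_0=n\delta^{1/\alpha}$. Let $L_0=M_0$ for $\mathcal M_k$ and $L_0=n$ for $\mathcal D$. Direct substitution gives
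$$\Phi(\delta):=n\delta^2\big\{p\,\delta^{-2}(\delta M_0L_0^\beta)^{-q}\big\}^r=(\delta_H/\delta)^{rd}. \tag{2.2}$$

Informally, $\Phi$ counts accidental coincidences. A smooth trend can undo a jump $\delta$ within $M_0$ observations. A shock of size $\delta M_0L_0^\beta$ can produce that shape after a delay $L_0$. In $\mathcal D$ the shock must precede the sample to go unnoticed, so the delay is of order $n$. Dates can be resolved to within $\delta^{-2}$, which leaves $n\delta^2$ cells in which $r$ imitations might coincide.

### 2.3. Test procedure and break date

Fix the constants
$$\nu=\lceil q(\beta+1)\rceil+2,\quad K=4\nu+1,\quad \kappa=\frac{2^{-\alpha-4}}{\alpha K},\quad c_1=\Big(\frac{\kappa}{2c_f}\Big)^{1/\alpha}\wedge\frac1{100(3\nu+2)},$$
where $c_f$ is the bound in Assumption 3.1. For a large constant $C_1$, set
$$\ell=\Big\lfloor\frac{c_1n\delta^{1/\alpha}}{\alpha K}\Big\rfloor,\qquad m=\alpha K\ell,\qquad w=\lceil C_1\delta^{-2}\rceil,\qquad B=\delta\ell .$$
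For a real sequence $y$ and a date $t$, define the seminorm
$$N_t(y)=\max_{1\le i\le m}\frac{|y_t+\dots+y_{t+i-1}|\vee|y_{t-1}+\dots+y_{t-i}|}{i\vee w}.$$
We use three terms.

- $y$ has a *$\kappa$-fit* at $t$ if $N_t(y-P-g\mathbf 1_{\cdot\ge t})\le\kappa\delta$ for some polynomial $P$ of degree less than $\alpha$ and some $g\in\mathbb R$.
- $y$ has a *$\kappa$-edge* at $t$ if it has such a fit with $|g|\ge\delta$.
- $y$ is *$B$-quiet* at $t$ if $|y_i-y_{i-1}|\le B$ whenever $0<|i-t|\le n/5$.

**Step 1.** Mark the pair $(j,t)$, $t\in\mathcal T$, if series $j$ has a $\kappa$-edge at $t$. This requires two linear feasibility problems in $\alpha+1$ variables.

**Step 2.** For the class $\mathcal D$ only, remove the mark unless series $j$ is $B$-quiet at $t$.

**Step 3.** Reject $\mathcal H_0$ if some date carries at least $s$ marks. Let $\hat\tau$ be the first such date, and set $\hat\tau=0$ if there is none.

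## 3. Main theorems

The following conditions correspond to Assumptions 3.1 and 3.3–3.5 of [3]. They cover series standardized by their long-run variances.

**Assumption 3.1** (Smooth trends). For an integer $\alpha\ge1$ and a constant $c_f>0$, each $f_j$ belongs to $\mathcal C^\alpha[0,1]$ and $|f_j^{(i)}|_\infty\le c_f$ for $1\le i\le\alpha$.

**Assumption 3.2** (Dependence). For constants $\beta>0$ and $c_A>1$, and all $j$ and $i\ge0$,
$$\sigma_{j,j}\ge1,\qquad\sum_{l\ge i}|A_{l,j,\cdot}|_2\le c_A(i\vee1)^{-\beta}.$$

**Assumption 3.3** (Moments). The $\eta_{t,i}$ are i.i.d. with mean zero, variance one and $\|\eta_{t,i}\|_q\le\mu_q$. Here $q\ge4$ and $\mu_q>\|N(0,1)\|_q$ are constants.

In the theorems, $s\ge1$ and $\omega\in(0,1/2)$ are fixed, $p\ge2s$, and the class is $\mathcal D$ or any $\mathcal M_k$. The constants $c,C,C_1,n_0$ depend only on $s$, $\omega$ and the constants in the assumptions.

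**Theorem 1** (Lower bound). *Under Assumptions 3.1–3.3, there are $c>0$ and $n_0$ such that*
$$\mathcal R(\delta)\ge1-\omega\qquad\text{whenever } n\ge n_0\text{ and }0<\delta\le(c\delta^*)\wedge1.$$
*This holds even if the law of the noise is disclosed to the statistician.*

**Theorem 2** (Upper bound). *Under Assumptions 3.1–3.3, there are $C,C_1,n_0$ with the following property. If $n\ge n_0$ and $C\delta^*\le\delta\le1$, then the two worst-case error probabilities of the test in Section 2.3 sum to at most $\omega$.*

The condition $C\delta^*\le1$ forces $p$ to be at most polynomial in $n$. This is why $\log n$, rather than $\log(np)$, appears in $\delta_G$. The next statement follows at once from the two theorems.

**Corollary 1** (Allowed dimension). *In the same setting, let $n\to\infty$ and put $p_G=n^{q(\beta+1)-1/r}\delta_G^{\,d}$.*

*(i) If $p=O(p_G)$, the detection threshold is of order $\delta_G$. If $p/p_G\to\infty$, then $\mathcal R(C'\delta_G)\to1$ for every constant $C'$.*

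*(ii) For fixed $\delta\in(0,1]$, $\mathcal R(\delta)\to0$ if $p/n^{q(\beta+1)-1/r}\to0$, and $\mathcal R(\delta)\to1$ if this ratio diverges.*

**Remark 1.** For $\alpha=2$, we have $p_G=n^{a}(\log n)^{2d/5}$ with
$$a=\frac{2q+4q\beta-4-1/r}5\ \text{ in }\mathcal M_k,\qquad a=\frac{2q+5q\beta-4-1/s}5\ \text{ in }\mathcal D .$$
The exponent in [3] is $(2q-5)/5$. For detection in their full model it can therefore be raised by exactly $4q\beta/5$. Their theorem also provides an asymptotically exact level through a Gaussian approximation, which we do not claim for our test.

**Example 1.** Take $\alpha=2$, $q=4$, $\beta=1/4$ and $p=n^2$. The minimax rates are as follows.

| Class | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| Unrestricted, $\mathcal M_\infty$ | $n^{-4/13}$ | $n^{-4/13}$ | $n^{-4/13}$ |
| Independent, $\mathcal M_1$ | $n^{-4/13}$ | $n^{-1/3}$ | $n^{-16/47}$ |
| Diagonal, $\mathcal D$ | $n^{-1/3}$ | $n^{-5/14}$ | $n^{-4/11}$ |

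With Gaussian innovations every entry is $(\log n/n)^{2/5}$. This follows from Theorem 2 with $q$ large and from Case 1 of Appendix B.

**Remark 2.** In all our lower-bound constructions, the long-run covariance matrix tends to the identity in spectral norm. An eigenvalue condition such as (3.6) of [3] therefore cannot improve these rates.

**Theorem 3** (Break date). *Restrict $\mathcal H_A(\delta)$ to vectors $\gamma$ with at most $2s$ nonzero entries. The constants in Theorems 1 and 2 can be chosen so that the following hold.*

*(i) Under the conditions of Theorem 2, $\inf_{\mathcal H_A(\delta)}\mathbb P(|\hat\tau-\tau|\le C_1\delta^{-2})\ge1-\omega$.*

*(ii) Under the conditions of Theorem 1, every estimator $\tilde\tau$ satisfies $\sup_{\mathcal H_A(\delta)}\mathbb P(|\tilde\tau-\tau|\ge n/12)\ge1/2-\omega$.*

The dating error thus falls from order $n$ to order $\delta^{-2}$ within a constant factor of $\delta^*$. The dating results of [3] allow several breaks and any number of jumping series. Under finite moments they require $\delta\gg(\log n/n)^{1/3}$ and $p=o(n^{2q/5-1})$.

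## Appendix A: Some useful lemmas

Let $I_b=\{b\ell+1,\dots,(b+1)\ell\}$ for $b\in\mathbb Z$, and let $\bar y_b$ be the mean of $y$ over $I_b$.

**Lemma 1** (Fuk–Nagaev inequality, [14]). *For independent centered variables $X_i$, $q>2$ and $x>0$,*
$$\mathbb P\Big(\Big|\sum_iX_i\Big|\ge x\Big)\le C_qx^{-q}\sum_i\mathbb E|X_i|^q+2\exp\Big(-\frac{c_qx^2}{\sum_i\mathbb EX_i^2}\Big),$$
*where $c_q,C_q>0$ depend only on $q$.*

The inequality extends to $L^2$-convergent series by taking limits.

**Lemma 2** (Block means). *Under Assumptions 3.2 and 3.3, let $y_t=\sum_{l\in\Lambda}A_{l,j,\cdot}\eta_{t-l}$, where $\Lambda\subset[a,\infty)$ and $a\ge0$. Then, for a constant $c'>0$,*
$$\mathbb P(|\bar y_b|\ge x)\lesssim\ell\{x\ell(a\vee1)^\beta\}^{-q}+\exp(-c'x^2\ell).$$

*Proof.* Put $\theta=c_A(a\vee1)^{-\beta}$ and write $\bar y_b=\sum_uv_u^\top\eta_u$. Then $|v_u|_2\le\theta/\ell$ and $\sum_u|v_u|_2\le\theta$. Hence $\sum_{u,i}v_{u,i}^2\le\theta^2/\ell$ and $\sum_{u,i}|v_{u,i}|^q\le\theta^q\ell^{1-q}$. Apply Lemma 1. $\square$

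**Lemma 3** (Geometry of edges). *Suppose that $w\le\ell$ and that $y$ has a $2\kappa$-edge at $t$.*

*(i) If $y$ has a $2\kappa$-fit at $t'$, then $|t-t'|<w$ or $|t-t'|>2\ell$.*

*(ii) If $t\in I_0$ and $1\le b<a\le K$, then for either sign,*
$$\Big|\sum_{i=0}^\alpha(-1)^i\binom\alpha i\bar y_{\pm(b-ia)}\Big|\ge\delta/2.$$

*Proof.* Let $\rho=y-P-g\mathbf 1_{\cdot\ge t}$ be the residual, with $|g|\ge\delta$. A sum over an interval is a sum or difference of at most two sums anchored at $t$. Therefore
$$\Big|\sum_{i\in I}\rho_i\Big|\le4\kappa\delta x\qquad\text{for intervals }I\subset[t-x,t+x),\quad w\le x\le m. \tag{A.1}$$
Also, the $\alpha$th difference of the means over equally spaced blocks of equal length annihilates polynomials of degree less than $\alpha$.

(i) Suppose $x=|t-t'|\in[w,2\ell]$. Take the block of length $x$ between $t$ and $t'$, together with the $\alpha$ consecutive blocks of length $x$ on the other side of $t$. These lie within distance $(\alpha+1)x\le m$ of both dates.

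On their union the step at $t'$ is constant. So the difference of the two residuals is a polynomial of degree less than $\alpha$ plus a step of size $|g|$ at $t$. The $\alpha$th difference of its block means has modulus $|g|$. By (A.1) for both residuals, this modulus is at most $2^{\alpha+3}(\alpha+1)\kappa\delta<\delta$, a contradiction.

(ii) All these blocks lie in $[t-m,t+m)$. The block with $i=0$ is on one side of $t$ and the others are on the opposite side. The step contributes $\pm g$ and $P$ contributes zero. By (A.1), the residual contributes at most $2^\alpha\cdot4\kappa\delta m/\ell=\delta/4$. $\square$

**Lemma 4** (A few shocks cannot cancel). *Let $\mathcal A$ be the set of real sequences $(a_l)_{l\ge0}$ with $|\sum_la_l|\ge1$ and $\sum_{l\ge i}|a_l|\le c_A(i\vee1)^{-\beta}$ for all $i\ge0$. Put $a'_l=a_l-a_{l-1}$, with $a_{-1}=0$. For each $R$ there is $c_R>0$ with the following property. If $a\in\mathcal A$ and $x\in\mathbb R^{\mathbb Z}$ has at most $R$ nonzero entries, then at least two entries of the convolution $a'*x$ have modulus at least $c_R|x|_\infty$.*

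*Proof.* Otherwise there are $a^{(i)}$ and $x^{(i)}$, with $|x^{(i)}|_\infty=1$, for which the second largest modulus in the convolution tends to zero. Translate so that $|x_0^{(i)}|=1$.

The tail bound makes $\mathcal A$ compact in $\ell^1$. Along a subsequence, $a^{(i)}\to a\in\mathcal A$ in $\ell^1$ and $x^{(i)}\to x$ pointwise. The limit $x$ is nonzero and has at most $R$ nonzero entries. The convolutions converge pointwise, so $y=a'*x$ has at most one nonzero entry. Since $\sum_la'_l=0$, the entries of $y$ sum to zero. Hence $y=0$.

Let $l_0$ and $u_0$ be the first indices at which $a$ and $x$ are nonzero. Then $y_{l_0+u_0}=a_{l_0}x_{u_0}\ne0$, a contradiction. $\square$

## Appendix B: Proof of the lower bound

**Proof of Theorem 1.** Let $\mathcal T'$ be either $[n/4,5n/12]$ or $[7n/12,3n/4]$. We construct a null law $\mathbb P_0$, not depending on $\mathcal T'$, and a mixture $\mathbb P_1$ of alternatives such that
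$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\omega. \tag{B.1}$$
The alternatives have $\tau\in\mathcal T'$, at most $2s$ jumping series, and the same noise law as $\mathbb P_0$. This proves the theorem.

Since $\mathcal H_A(\delta)$ grows as $\delta$ decreases, we may take $\delta=(c\delta^*)\wedge1$, with $c\le1$. Then $\delta\ge c\delta_G$.

Fix a smooth nonincreasing function $\psi$ with $\psi(x)=1$ for $x\le0$ and $\psi(x)=0$ for $x\ge1$. Put
$$M=\lceil C_2n\delta^{1/\alpha}\rceil,\qquad h_t=\delta\psi(t/M)\mathbf 1_{t\ge0}.$$
Then $h_{t-\tau}=\delta\mathbf 1_{t\ge\tau}+f_0(t/n)$, where $f_0(u)=\delta\{\psi((nu-\tau)/M)-1\}$. For $1\le i\le\alpha$,
$$|f_0^{(i)}|_\infty\le C_2^{-i}\delta^{1-i/\alpha}|\psi^{(i)}|_\infty\le c_f$$
if $C_2$ is a large constant. So $h_{\cdot-\tau}$ is an admissible mean with a jump $\delta$ at $\tau$. Under $\mathbb P_0$ the mean is zero.

**Case 1: $\delta_H\le\delta_G$.** This is the usual Gaussian argument. Take i.i.d. $N(0,I_p)$ noise, which belongs to every class. For large $n$, we can choose $D\ge n^{1/(2\alpha+2)}$ dates in $\mathcal T'$ spaced at least $M$ apart. Draw $\tau$ uniformly among them, and give the first $s$ series the mean $h_{\cdot-\tau}$.

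These $D$ signals are orthogonal. Their squared norms are at most $s\delta^2M\lesssim c^{2+1/\alpha}\log n$. Hence $\chi^2(\mathbb P_1,\mathbb P_0)\le D^{-1}\exp(s\delta^2M)$, which tends to zero for small $c$.

**Case 2: $\delta_H>\delta_G$.** Now $\delta\le c\delta_H$. The proof has three steps.

*Step 1: the noise.* For $\mathcal M_k$, let $k'=k\wedge s$ and $L=M$. For $\mathcal D$, let $k'=1$ and $L=n+M$. Set
$$X=\frac{\delta M(2L)^\beta}{c_A-1},\qquad \pi=c_2X^{-q},\qquad c_2=\tfrac12\wedge(\mu_q-\|N(0,1)\|_q)^q.$$
Then $X\asymp\delta M_0L_0^\beta$ and $X\to\infty$. Let
$$\eta_{t,i}=vz_{t,i}+X\xi_{t,i},\qquad v^2=1-\pi X^2\ge\tfrac12 .$$
Here all variables are independent, $z_{t,i}$ is standard normal, and $\xi_{t,i}$ equals $\pm1$ with probability $\pi/2$ each and $0$ otherwise. Minkowski's inequality gives Assumption 3.3.

Form $p'=\lfloor p/k'\rfloor\ge r$ groups of $k'$ series. For a series $j$ in group $i$, define
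$$\epsilon_{t,j}=\eta_{t,j}+X^{-1}\sum_lh_{l-L}\,\eta_{t-l,i^*},$$
where $i^*=p+i$ in $\mathcal M_k$ and $i^*=j$ in $\mathcal D$. For any leftover series put $\epsilon_{t,j}=\eta_{t,j}$.

The delayed coefficients are nonnegative and are supported on $[L,2L)$. Their sum is at most $\delta M/X=(c_A-1)(2L)^{-\beta}$. So Assumption 3.2 holds, and the process lies in the required class.

Put $\zeta_{u,i}=\xi_{u-L,i^*}$ for $u\in\mathcal T'$. For $1\le t\le n$ and $j$ in group $i$,
$$\epsilon_{t,j}=\sum_{u\in\mathcal T'}\zeta_{u,i}h_{t-u}+vz_{t,j}+W_{t,j}, \tag{B.2}$$
where $W$ collects the remaining terms. The arrays $\zeta$, $(z_{t,j})_{1\le t\le n,\,j\le p}$ and $W$ are independent. In $\mathcal D$ this holds because $L>n$, so every delayed innovation precedes the sample.

*Step 2: the alternative.* Let $w'=\lceil c_3\delta^{-2}\rceil$ with $c_3=\omega^2/(8s)$. Choose $D\asymp n\delta^2$ disjoint intervals of $w'$ dates in $\mathcal T'$, called cells. Note that $D\to\infty$.

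Draw a cell $J$ and a set $S$ of $r$ groups, uniformly and independently. Let $\tau$ be the first date of $J$, and give every series in these groups the mean $h_{\cdot-\tau}$. The number of jumping series is $rk'\in[s,2s)$. This defines $\mathbb P_1$.

Define $\mathbb Q$ in the same way, except that each group $i\in S$ uses its own independent uniform date $\tau_i\in J$. The sequence $h$ takes values in $[0,\delta]$ and has total variation $2\delta$. Hence
$$|h_{\cdot-\tau}-h_{\cdot-\tau_i}|_2^2\le2\delta^2|\tau-\tau_i|\le2c_3.$$
Condition on everything except the Gaussian term in (B.2). Normal laws with covariance $v^2I$ whose means are at distance $x$ have TV distance at most $x/(2v)$. Therefore
$$\mathrm{TV}(\mathbb P_1,\mathbb Q)\le\frac{(4sc_3)^{1/2}}{2v}\le\frac\omega2. \tag{B.3}$$

*Step 3: one more coincidence cannot be detected.* By (B.2), $\mathbb Q$ is obtained from $\mathbb P_0$ by adding $1$ to $\zeta$ at the $r$ sites $(\tau_i,i)$, $i\in S$. Except with probability $r\pi$, this is the same as setting $\zeta$ equal to $1$ at those sites.

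The array modified in the second way has the following likelihood ratio with respect to $\zeta$:
$$\frac1D\sum_JU_J,\qquad U_J=\binom{p'}r^{-1}\sum_{|S|=r}\prod_{i\in S}Z_{J,i},\qquad Z_{J,i}=\frac{\#\{u\in J:\zeta_{u,i}=1\}}{w'\pi/2}.$$
The $Z_{J,i}$ are independent, with mean one and second moment at most $1+2/(w'\pi)$.

Let $S,S'$ be independent uniform sets of $r$ groups. A given set of $a$ groups lies in $S'$ with probability at most $(r/p')^a$. Expanding over subsets of $S\cap S'$ gives
$$\mathbb EU_J^2\le\mathbb E\Big(1+\frac2{w'\pi}\Big)^{|S\cap S'|}\le\Big(1+\frac{2r}{p'w'\pi}\Big)^r .$$
The $U_J$ are independent. By (2.2), the chi-squared divergence between the two arrays is at most
$$D^{-1}\mathbb EU_J^2\lesssim D^{-1}+\{D(pw'\pi)^r\}^{-1}\lesssim D^{-1}+\Phi(\delta)^{-1}\le D^{-1}+c^{rd}.$$
The data are obtained from either array through the same Markov kernel, and $r\pi\to0$. Thus $\mathrm{TV}(\mathbb Q,\mathbb P_0)\le\omega/2$ for small $c$ and large $n$. With (B.3), this proves (B.1). $\square$

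## Appendix C: Proof of the upper bound

Assume $C\delta^*\le\delta\le1$ with $C\ge1$. We choose $C_1$ first, then $C$, and then $n_0$. From $\delta\ge C\delta_G$ and $\delta_H\le1$ we obtain, for large $n$,
$$\delta^2\ell\gtrsim C^{2+1/\alpha}\log n,\quad \ell\ge n^{2/3},\quad w\le\ell,\quad B^q\ge B^4\ge\ell^2,\quad p\le n^{\nu-2}. \tag{C.1}$$

Put $\vartheta=2^{-\alpha-3}\delta$. Call a block *bad* for a sequence if the mean over that block has modulus at least $\vartheta$. For large $C$, Lemma 2 gives the following for any part of a noise series that uses only lags at least $a$:
$$\mathbb P(I_b\text{ is bad})\lesssim\ell\{B(a\vee1)^\beta\}^{-q}+n^{-\nu}. \tag{C.2}$$
For $a=0$ this bound is $O(1/\ell)$.

Let $E_j\subset\mathbb Z$ be the set of dates at which the noise $(\epsilon_{t,j})_{t\in\mathbb Z}$ has a $2\kappa$-edge. In $\mathcal D$, require also that the noise is $2B$-quiet at that date. In both cases $E_j$ is a stationary random set.

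**Lemma 5** (False edges). *For every $j$ and every interval $J$ of $w$ dates,*
$$\mathbb P(E_j\cap J\ne\emptyset)\lesssim w(BL_0^\beta)^{-q}+n^{-\nu}.$$

*Proof.* We omit the index $j$.

*Step 1: reduction to one block.* By Lemma 3(i), any two points of $E\cap I_0$ are less than $w$ apart. So at most two of the $\lfloor\ell/w\rfloor$ consecutive intervals of $w$ dates in $I_0$ meet $E$. Taking expectations and using stationarity,
$$\lfloor\ell/w\rfloor\,\mathbb P(E\cap J\ne\emptyset)\le2\,\mathbb P(E\cap I_0\ne\emptyset).$$
It therefore suffices to prove
$$\mathbb P(E\cap I_0\ne\emptyset)\lesssim\ell(BL_0^\beta)^{-q}+n^{-\nu}. \tag{C.3}$$

*Step 2: short lags, and the classes $\mathcal M_k$.* Suppose $E$ meets $I_0$. Apply Lemma 3(ii) with $a=K$, the plus sign, and $b=1,\dots,K-1$. These families of blocks are disjoint. Hence at least $K-1=4\nu$ blocks with $|b|<\alpha K$ satisfy $|\bar\epsilon_b|\ge2^{-\alpha-1}\delta=4\vartheta$.

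Split $\epsilon=\epsilon^{\rm short}+\epsilon^{\rm long}$ into the lags $[0,\ell)$ and $[\ell,\infty)$. The means of $\epsilon^{\rm short}$ over blocks of equal parity are independent. If $4\nu$ of the blocks with $|b|<\alpha K$ are bad for $\epsilon^{\rm short}$, then $2\nu$ of them have equal parity. By (C.1) and (C.2), this has probability $O(\ell^{-2\nu})=O(n^{-\nu})$.

Outside that event,
$$E\cap I_0\ne\emptyset\quad\Longrightarrow\quad\text{some }I_b\text{ with }|b|<\alpha K\text{ is bad for }\epsilon^{\rm long}. \tag{C.4}$$
For $\mathcal M_k$ we have $L_0\asymp\ell$, so (C.2) with $a=\ell$ proves (C.3). The remaining steps concern $\mathcal D$, where $\epsilon_t=\sum_la_l\eta_{t-l}$ with scalar $\eta_t$ and $a\in\mathcal A$.

*Step 3: intermediate lags require a large shock.* Put
$$R=3\nu,\qquad L=\Big\lfloor\frac n{20(R+2)}\Big\rfloor,\qquad B'=B\ell^{\beta/2}.$$
The choice of $c_1$ gives $m\le L$ for large $n$. Split $\epsilon^{\rm long}=\epsilon^{\rm mid}+\epsilon^{\rm far}$ into the lags $[\ell,L)$ and $[L,\infty)$. The block found in (C.4) can be taken to have a mean of modulus at least $3\vartheta$ for $\epsilon^{\rm long}$. It is therefore bad for one of these two parts. Since $L\asymp n=L_0$, (C.2) bounds the contribution of $\epsilon^{\rm far}$ as required in (C.3).

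On these blocks, $\epsilon^{\rm mid}$ depends only on $\eta_u$ with $u\in U=[-2L,L]$. Replace each such $\eta_u$ by $\eta_u\mathbf 1_{|\eta_u|\le B'}$, whose mean has modulus at most $1/B'$. The coefficient bounds in the proof of Lemma 2, together with $\delta^2\ell\ge1$, show that the resulting block mean has:

- expectation of modulus at most $c_A\ell^{-\beta}/B'=o(\delta)$;
- variance at most $c_A^2\ell^{-2\beta-1}\le c_A^2\delta^2\ell^{-2\beta}$;
- centered summands bounded by $2c_AB'\ell^{-\beta-1}=2c_A\delta\ell^{-\beta/2}$.

By Bernstein's inequality, its modulus reaches $\vartheta$ with probability at most $2\exp(-c''\ell^{\beta/2})=O(n^{-\nu})$, for a constant $c''>0$. It remains to bound the probability of
$$F=\{\epsilon\text{ is }2B\text{-quiet at some }t\in I_0,\text{ and }|\eta_u|>B'\text{ for some }u\in U\}.$$

*Step 4: a large shock can be hidden only by an independent rare event.* Call a date $v$ *large* if $|\eta_v|>B$. By (C.1), $nB^{-q}\le n^{-1/3}$. So, except with probability $O(n^{-\nu})$, there are at most $R$ large dates in $[-n,n]$. Suppose this holds and $F$ occurs, with dates $t$ and $u$.

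Let $\mathcal C$ be the set of large dates that can be reached from $u$ through large dates by steps shorter than $L$. Then $|\mathcal C|\le R$ and $\mathcal C\subset[u-RL,u+RL]$. Put $x=\eta\mathbf 1_{\mathcal C}$, so that $|x|_\infty\ge|\eta_u|>B'$. Define
$$y_i=\sum_{0\le l<L}a'_lx_{i-l}.$$
We have $\sum_{l\ge L}|a'_l|\lesssim n^{-\beta}$. By Lemma 4, for large $n$ there are two indices with $|y_i|\ge c_R|x|_\infty/2$. Choose one with $i\ne t$.

Since $y_i\ne0$, the interval $(i-L,i]$ meets $\mathcal C$. This has two consequences. First, every large date in this interval belongs to $\mathcal C$. Second, $|i|\le(R+2)L\le n/20$, so $0<|i-t|\le n/5$ and quietness gives $|\epsilon_i-\epsilon_{i-1}|\le2B$.

Let
$$V_{i,u}=\sum_{l\ge L,\ i-l\ne u}a'_l\eta_{i-l}.$$
The quantity $\epsilon_i-\epsilon_{i-1}-y_i-V_{i,u}$ consists of terms at dates that are not large, and possibly one term $a'_{i-u}\eta_u$ with $i-u\ge L$. Its modulus is at most $2c_AB+O(n^{-\beta})|x|_\infty$. Hence, for large $n$,
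$$|V_{i,u}|\ge\{c_R/2-O(n^{-\beta})\}B'-(2c_A+2)B\ge B.$$

For each fixed pair $(i,u)$, the variable $V_{i,u}$ is independent of $\eta_u$. Minkowski's inequality gives $\|V_{i,u}\|_q\lesssim n^{-\beta}$. A union bound over the $O(n^2)$ pairs, with Markov's inequality, yields
$$\mathbb P(F)\lesssim n^2B^{-q}(Bn^\beta)^{-q}+n^{-\nu}.$$
Finally, $n^2B^{-q}\le n^2/\ell^2\le\ell$ by (C.1). This proves (C.3). $\square$

**Proof of Theorem 2.** By Taylor's theorem, for each $j$ and $t\in\mathcal T$ there is a polynomial $P$ of degree less than $\alpha$ with
$$|f_j(i/n)-P(i)|\le c_f(m/n)^\alpha\le\kappa\delta/2\qquad\text{for }|i-t|\le m. \tag{C.5}$$
The increments of the trend are at most $c_f/n\le B/2$.

*Size.* If $\gamma_j=0$ and $(j,t)$ is marked, these two bounds imply $t\in E_j$. Let $\mathcal E$ be the event that some $t\in\mathcal T$ belongs to $s$ of the sets $E_j$. Under $\mathcal H_0$, rejection implies $\mathcal E$.

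Any $s$ series include $r$ from distinct groups, and their noises are independent. Cover $\mathcal T$ by $O(n\delta^2)$ intervals of $w$ dates. Lemma 5, $B\asymp\delta M_0$, (C.1) and (2.2) give
$$\mathbb P(\mathcal E)\lesssim n\delta^2\big\{pw(BL_0^\beta)^{-q}+pn^{-\nu}\big\}^r\lesssim\Phi(\delta)+n^{-1}\le C^{-rd}+n^{-1}. \tag{C.6}$$

*Power.* Apply Doob's inequality to each lag separately and then Minkowski's inequality. For every integer $x\ge1$,
$$\Big\|\max_{i\le x}|\epsilon_{\tau,j}+\dots+\epsilon_{\tau+i-1,j}|\Big\|_2\le2c_A\sqrt x .$$
The same bound holds to the left of $\tau$. Split the range of $i$ at $w,2w,4w,\dots$ and use Markov's inequality on each piece. This gives
$$\mathbb P\{N_\tau(\epsilon_{\cdot,j})>\kappa\delta/2\}\le2\sum_{a\ge0}\frac{4c_A^22^aw}{(\kappa\delta2^{a-2}w)^2}\le\frac{256c_A^2}{\kappa^2C_1}.$$
Also, the probability that some increment of this noise series within the sample exceeds $B/2$ in modulus is $O(nB^{-q})=O(n^{-1/3})$.

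With (C.5), a large $C_1$ therefore ensures that, for each $j$ and large $n$,
$$\mathbb P\big(Y_{\cdot,j}\text{ has a }\kappa\text{-fit at }\tau\text{ with }g=\gamma_j\text{ and is }B\text{-quiet at }\tau\big)\ge1-\frac{\omega}{8s}. \tag{C.7}$$
Apply this to $s$ series with $|\gamma_j|\ge\delta$. The date $\tau$ carries $s$ marks with probability at least $1-\omega/8$.

With $C_1$ fixed, choose $C$ and $n_0$ so that (C.6) gives $\mathbb P(\mathcal E)\le\omega/2$. This completes the proof. $\square$

## Appendix D: Proof of the break date results

**Proof of Theorem 3(i).** Consider the event on which the following three statements hold.

- $\mathcal E$ does not occur.
- The event in (C.7) holds for each of the at most $2s$ jumping series.
- No block inside the sample is bad for the noise of a jumping series.

By (C.2), the third fails with probability $O(n/\ell^2)=O(n^{-1/3})$. So all three hold with probability at least $1-\omega$ for large $n$. On this event $\tau$ carries at least $s$ marks.

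We claim that no jumping series has a $\kappa$-edge at a date $t\in\mathcal T$ with $|t-\tau|\ge w$. For $w\le|t-\tau|\le2\ell$, this follows from Lemma 3(i) and the fit at $\tau$.

Suppose instead that $|t-\tau|>2\ell$. Apply Lemma 3(ii) around the block containing $t$, with $b=1$ and $a=2$. Use the plus sign if $\tau>t$ and the minus sign otherwise. All blocks involved then lie on one side of $\tau$, so the true step contributes zero. By (C.5), the trend contributes at most $2^{\alpha-1}\kappa\delta\le\delta/4$. Hence one block mean of the noise has modulus at least $2^{-\alpha-2}\delta>\vartheta$. This contradicts the third statement and proves the claim.

A date with $s$ marks and $|t-\tau|\ge w$ would therefore receive all its marks from series without a jump. That would imply $\mathcal E$. We conclude that $|\hat\tau-\tau|\le w-1\le C_1\delta^{-2}$. $\square$

**Proof of Theorem 3(ii).** Apply (B.1) to both choices of $\mathcal T'$. The two mixtures are each within $\omega$ of the same $\mathbb P_0$, so they are within $2\omega$ of each other. The test $\mathbf 1\{\tilde\tau\ge n/2\}$ between them therefore errs with probability at least $1/2-\omega$ under one of the two. Each such error implies $|\tilde\tau-\tau|\ge n/12$. $\square$
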